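# How tight are Markov link bounds? An exact formula for calibration without joint measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two measurement tools both destroy the specimen, their outputs cannot be compared directly. The Markov Link Method compares them through subpopulations and confines the calibration to a polytope. The value of the method depends on how small that polytope is. We compute its radius and diameter, asymptotically exactly, when subpopulations capture specimen types at random. The calibration need not be sparse. The answer is a reverse water-filling formula: cut each column of the joint table at a certain level, and the mass below the cuts is the radius. The levels are set by the least mutual information in a martingale coupling. The same formula holds for a finite-sample confidence set, and when unknown fractions of each type die before measurement. For many-to-one calibrations we also find the exact boundary, in subpopulations and specimens together, at which an honest confidence set can shrink to a point.

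---

Imagine two machines that sort cells into types and consume every cell they sort. We would like to know how the second machine would have labelled a cell that went into the first. This conditional distribution is the *calibration*.

Loper, Penn, Bakken, Blei and Paninski [1] proposed running both machines on several subpopulations. If the calibration is the same in all of them, each subpopulation imposes linear equations on it. The nonnegative solutions form a polytope $\Theta$. Their case for the method is that $\Theta$ can be small even when the subpopulations are few and heterogeneous. They support this with examples, but their theorem concerns the estimation of $\Theta$ and does not bound its size. In their data the estimated diameter remained large, and they suspected that new subpopulations were needed, since more cells would hardly help.

This leaves the questions an experimenter would ask first. How large will $\Theta$ be? Which parts of the calibration will be lost? When do additional specimens stop helping? We answer them for random subpopulations. The answers depend on the number of types $n$ and the number of subpopulations $L$ through the rate $(\log n)/L$.

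## 1 Relation to prior work

Bounding a joint law from its margins is an old subject. Cross and Manski [2] characterize identified sets of this kind, including under exclusion restrictions. For unpaired data from several environments, Schur et al. [3] give nullspace conditions that identify an effect assumed to be sparse. Here neither the truth nor its competitors are assumed sparse, and we ask how far apart they can be.

The closest mathematics concerns a single nonnegative vector. Donoho and Tanner [4] showed that about $2k\log(n/L)$ Gaussian equations determine a typical $k$-sparse one. Kaibel [5], building on [6, 7], found the exact threshold for $k$ of $n$ random vertices of the $L$-cube to span a face of their convex hull. His constants are the ones in our Example 1. Error bounds for vectors that are only approximately sparse appear in [8, 9].

We go beyond these results in two ways. First, we find the size of the solution set itself, for columns of any shape, including the whole range between full recovery and none. Second, the columns of a calibration are tied together by its row sums. Alternatives must therefore be built for all columns at once, and in general the constant changes (Example 3). We know of no earlier formula of this kind for $\Theta$.

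Several ingredients are borrowed. Our constant is the value of a martingale Schrödinger problem, introduced by Henry-Labordère and studied by Nutz and Wiesel [10]. Its continuity is related to the stability theory in [11]. The lower bound adapts Wyner's soft covering [12]. Theorem 2 uses typicality decoding, as in support recovery [13], and builds a confidence set by estimating risk on held-out data, as in [14].

## 2 The random subpopulation assumption

Tool I reports a type $X\in[n]$ with population frequencies $\mu$. Tool II reports $Y\in[m]$. The calibration $q^*(y|x)$ is the same in every subpopulation. We work with the joint table

$$\pi(x,y)=\mu(x)q^*(y|x).$$

Its columns are $\pi_y$ and their masses are $\nu(y)$. We write $|\cdot|$ for the sum of absolute entries and $\|\cdot\|$ for the Euclidean or Frobenius norm. The operations $\wedge,\vee$ are entrywise minimum and maximum, and $\mathrm{TV}(\pi,\pi')=\frac12|\pi-\pi'|$. Logarithms are natural.

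We consider a sequence of problems with $n\to\infty$, under three assumptions.

1. **Random capture.** Subpopulation $\ell\in[L]$ captures a specimen of type $x$ with probability $\xi_{\ell x}$. The table $\pi$ is fixed, and the entries of $\Xi=(\xi_{\ell x})$ are then drawn independently from a law $F$. This law is fixed and nondegenerate, with finite support $\mathcal A\subset[0,1]$, mean $\theta$ and variance $\sigma^2$.
2. **Many types, few subpopulations.** We have $\max\mu\le n^{-1+o(1)}$, $\max\nu\to0$, $m\le n^{O(1)}$ and $L=n^{o(1)}$.
3. **Positivity.** We have $q^*(y|x)\ge\gamma\,\nu(y)$ for some $\gamma=n^{-o(1)}$.

The simplest case is the *fair marker*, where $F$ is uniform on $\{0,1\}$. Each subpopulation is then a random half of all types, so it is very heterogeneous. Assumption 3 is a quantitative form of the positivity assumed in [1]. Any table satisfies it after a change of $1/\log n$ in total variation.

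The observable distributions are $p(x|\ell)\propto\xi_{\ell x}\mu(x)$ and $h=pq^*$. Written in terms of tables, the polytope of [1] is

$$\Theta=\{\pi'\ge0:\ \pi'\mathbf 1=\mu,\ \ \Xi\pi'=\Xi\pi\}.$$

We call the column $\xi_x\in\mathcal A^L$ the *profile* of type $x$. The *rate* of the experiment is

$$R=\frac{\log n}{L}.$$

Here is the plan.

- Section 3 gives the size of $\Theta$, with examples.
- Section 4 shows that sampling noise and cell death need not change it.
- Section 5 determines when more specimens can replace more subpopulations.

## 3 The size of the identifiability problem

**Definition 1.** Let $w\ge0$ be a finite or infinite sequence with $|w|\le1$, and let $Z_1,Z_2,\dots$ be independent draws from $F$. Put $B_w=\theta+\sum_iw_i(Z_i-\theta)$ and

$$J(w)=\inf\big\{I(A;B_w):\ A\sim F,\ \ \mathbb E[A\mid B_w]=B_w\big\}.$$

Here $I$ is mutual information and the infimum is over couplings.

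**Definition 2.** A vector $v\ge0$ is *$r$-erasable* if $v=0$ or $J(v/|v|)\le r$. A matrix $V$ is $r$-erasable if $0\le V\le\pi$ and each of its columns is $r$-erasable. Put

$$\mathcal E(r)=\sum_y\max\big\{|\pi_y\wedge\tau|:\ \tau\ge0,\ \ \pi_y\wedge\tau\text{ is $r$-erasable}\big\},$$

$$\mathcal D(r)=\max\big\{|V\vee V'|:\ V,V'\text{ are $r$-erasable}\big\}.$$

Both quantities are deterministic, and both are computed one column at a time.

To allow for imperfect data we also define a larger set. Fix any constant $C_0\ge1$ and any sequence $\delta_n\to0$, and let

$$\Theta^+=\Big\{\pi'\ge0:\ |\pi'|=1,\ \ \pi'\mathbf1\le C_0\mu,\ \ \sum_y\|\Xi(\pi'_y-\pi_y)\|\le\delta_n\sqrt{\log n}\Big\}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1–3, with probability tending to one,*

$$\mathcal E((1-\varepsilon)R)-\varepsilon\ \le\ \max_{\pi'\in\Theta}\mathrm{TV}(\pi,\pi')\ \le\ \mathcal E((1+\varepsilon)R)+\varepsilon,$$

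$$\mathcal D((1-\varepsilon)R)-\varepsilon\ \le\ \max_{\pi',\pi''\in\Theta}\mathrm{TV}(\pi',\pi'')\ \le\ \mathcal D((1+\varepsilon)R)+\varepsilon.$$

*The same holds with $\Theta^+$ in place of $\Theta$. The upper bounds need only Assumption 1.*

We call the two middle quantities the *radius* and the *diameter*. Appendix A proves something more precise: the erasable matrices are, asymptotically, exactly the parts of $\pi$ that a consistent calibration can remove.

The intuition is as follows. The data about a column amount to a weighted average of profiles. To remove a part $v$ of that column unnoticed, we must reproduce its average using other types. Among $n$ random profiles we can find ones that share about $\log n$ nats of information with a given target, which is $R$ nats per subpopulation. The substitutes must have the correct average, which gives $\mathbb E[A\mid B]=B$. The row sums prevent us from relying on a few unusual types, which gives $A\sim F$.

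For spread-out vectors, $J(w)\sim\|w\|^2/2$ whatever $F$ is (Lemma 1). So when $L\gg\log n$ the formula becomes universal. Each column is cut at the highest level for which

$$\frac{|\pi_y\wedge\tau|^2}{\|\pi_y\wedge\tau\|^2}\ \ge\ \frac{L}{2\log n}.$$

**Example 1.** Suppose tool II merges types in groups of a fixed size $k$. Let $\mu$ be uniform, let $f:[n]\to[m]$ be $k$-to-one, and take

$$q^*(y|x)=(1-\gamma)\,1\{f(x)=y\}+\gamma/m,\qquad\gamma=1/\log n.\tag{1}$$

Write $J_k$ for the value of $J$ at the uniform vector on $k$ points. A cut column that keeps at least a fraction $\sqrt\gamma$ of its mass has nearly this shape, and $J$ is continuous. So the radius falls from 1 to 0 as $L$ crosses $(\log n)/J_k$.

For the fair marker, $J(w)=\log2-\mathbb E H_2(B_w)$, where $H_2$ is binary entropy. The thresholds for $k=1,2,3$ are $\log_2n$, $2\log_2n$ and about $3.21\log_2n$.

**Example 2.** Suppose the tools nearly agree. Take $m=n$, uniform $\mu$, and $q^*(y|x)=(1-\beta)1\{x=y\}+\beta/n$ with $\beta\in(0,1)$ fixed. Use fair markers with $R\to R_0\in(0,\log2)$, and let $\Delta<1/2$ solve $H_2(\Delta)=\log2-R_0$.

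If a fraction $t$ of a cut column lies on the diagonal, its value of $J$ tends to $\log2-H_2((1-t)/2)$. The radius therefore tends to

$$\min\{1,\ \beta/(2\Delta)\}.$$

By the explicit statement in Appendix A, the largest disagreement probability in $\Theta$ has the same limit. With $L=2\log_2n$ and a true disagreement of 2%, *every* consistent calibration has limiting agreement above 90%. The analysis in [1] could say only that good agreement was not ruled out.

**Example 3.** The row sums affect the answer. Let $F$ be uniform on $\{0,\frac12,1\}$. Then $J_1=\log3$. The usual large-deviation calculation for one point in a random hull uses the Cramér transform $\Lambda^*$ of $F$. It omits the constraint $A\sim F$ and gives the smaller value $\mathbb E\Lambda^*(Z_1)=\frac23\log3$.

## 4 Noisy tables and dying cells

Every set between $\Theta$ and $\Theta^+$ obeys Theorem 1. This has two useful consequences.

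**Sampling noise.** Suppose each tool measures $N_0$ specimens from each subpopulation, giving empirical tables $\hat p,\hat h$. Put $t=(\sqrt n+\sqrt m)\sqrt{L/N_0}$ and define the convex set

$$\hat\Theta=\Big\{\text{stochastic matrices }q:\ \sum_y\|(\hat pq-\hat h)_y\|\le t/\alpha\Big\}.$$

Replacing $(\hat p,\hat h)$ by $(p,h)$ changes this sum, for every $q$, by at most

$$\sum_x\|(\hat p-p)_x\|+\sum_y\|(\hat h-h)_y\|.$$

By Cauchy–Schwarz this quantity has mean at most $t$. Hence $\hat\Theta$ contains every consistent calibration with probability at least $1-\alpha$, for any design and any sample size.

Now identify $q$ with its table $\pi'$. Each row of $\Xi(\pi'-\pi)$ is the corresponding row of $pq-h$ times a number in $[0,1]$. If $N_0R/(n+m)\to\infty$, then $t=o(\sqrt{\log n})$. In that case $\hat\Theta\subset\Theta^+$ with probability tending to one, for a suitable $\delta_n$.

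**Cell death.** It is noted in [1] that some types may die more often under one tool, and that this could be corrected if the death rates were measured. Under random capture they need not be measured.

Suppose type $x$ survives tool II with an unknown probability in $[s_0,1]$, where $s_0>0$ is fixed. Let $\pi$ now be the joint table among survivors, with row sums $\mu$, and suppose it satisfies our assumptions. If the survival probabilities were known, the consistent tables would form $\Theta$.

Any other survival probabilities in $[s_0,1]$ give a table with $\pi'\mathbf1\le s_0^{-2}\mu$. Put $c=\Xi\mu$ and $c'=\Xi\pi'\mathbf1$. If $\pi'$ produces the same observed $h$, then

$$(\Xi(\pi'-\pi))_{\ell y}=(c'_\ell-c_\ell)\,h(y|\ell),\qquad h(y|\ell)\le\nu(y)/c_\ell.$$

Hoeffding's inequality gives $\min_\ell c_\ell\to\theta$ in probability. The vector $\pi'\mathbf1-\mu$ sums to zero and lies in the box $\{z:|z_x|\le s_0^{-2}\mu(x)\}$. Inequality (2) of Appendix A, applied to that box, gives $\|c'-c\|=O_P(1)$ uniformly in $\pi'$.

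All these tables therefore lie in $\Theta^+$ with probability tending to one, for a suitable $\delta_n$. Asymptotically, not knowing the death rates costs nothing.

## 5 More specimens or more subpopulations?

For the calibrations of Example 1 we can treat lack of data and lack of identifiability together, exactly.

Suppose tool I has been run extensively, so that $\Xi$ and the uniform law $\mu$ are known. For each subpopulation we screen a Poisson number of specimens with mean $\lambda m$ and send the captured ones to tool II. This gives independent counts

$$N_{\ell y}\sim\mathrm{Poisson}\big(\lambda m(\Xi\pi)_{\ell y}\big).$$

Fix $\alpha\in(0,1/2)$. A confidence set is *honest* if it covers the true table with probability at least $1-\alpha$, for every $\Xi$ and every table with row sums $\mu$. In particular, it may not assume the form (1).

Let $B$ be the average of $k$ independent draws from $F$, let $N\mid B\sim\mathrm{Poisson}(\lambda B)$, and put $C_k(\lambda)=I(B;N)/k$.

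**Theorem 2.** *Fix $k$ and $\lambda>0$, and let $R\to R_0\in(0,\infty)$. Let the truth be (1), with $f$ uniform among $k$-to-one maps and independent of $\Xi$.*

- *If $R_0<\min\{J_k,C_k(\lambda)\}$, some honest confidence set has diameter tending to zero in probability.*
- *If $R_0>\min\{J_k,C_k(\lambda)\}$, no honest confidence set does.*

As $\lambda\to\infty$, $C_k(\lambda)$ increases to $H(B)/k$, where $H$ denotes entropy. For $k\ge2$ this limit is strictly greater than $J_k$ (Appendix B). So there is a finite sampling depth beyond which more specimens no longer reduce the number of subpopulations required, to first order. This makes precise the suspicion raised in [1].

## 6 Conclusions

Logarithmically many heterogeneous subpopulations can give tight bounds on a calibration. The function $J$ determines how tight they are, and it does so for calibrations of any shape. Given a guess at the calibration, it lets an experimenter compare capture laws and numbers of subpopulations before collecting data.

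The results have limits. They are asymptotic, and we claim no accuracy at the roughly one hundred types studied in [1]. The lower bounds use positivity. Most importantly, the profiles are independent, whereas types that a tool confuses may well share markers. Finding the formula for such dependent profiles is the natural next problem.

## A Proof of Theorem 1

We first collect notation and three standard tools.

- $D(\cdot\|\cdot)$ is relative entropy. For $a\in\mathcal A^L$, $\hat F_a$ is the empirical law of its entries, and $e_x=|\hat F_{\xi_x}-F|$.
- $\Psi$ is the matrix with entries $(\xi_{\ell x}-\theta)/\sigma$, and $\psi_x$ is its column $x$.
- A *kernel for $w$* is a random probability vector $Q$ on $\mathcal A$, depending on $(Z_i)$, with $\mathbb EQ=F$ and $\operatorname{mean}(Q):=\sum_aaQ(a)=B_w$. By Jensen's inequality, $J(w)$ is the infimum of $\mathbb ED(Q\|F)$ over kernels. One kernel is $Q^0_w=F+\sum_iw_i(\delta_{Z_i}-F)$.
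- **Matrix deviation [15].** The rows of $\Psi$ are independent, isotropic and subgaussian. So for any bounded $T\subset\mathbb R^n$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{z\in T}\Big|\|\Psi z\|-\sqrt L\|z\|\Big|\le C_F\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|.\tag{2}$$
- **Finner's inequality [16].** Let $W_i\in[0,b]$ be functions of independent variables, with weights $\alpha_i\ge0$. Suppose the terms depending on any one variable have total weight at most $d$. Then $\mathbb E\prod_ie^{tW_i\alpha_i/d}\le\prod_i(\mathbb Ee^{tW_i})^{\alpha_i/d}$. With $W=\sum_i\alpha_iW_i$, this gives $\mathbb Ee^{tW/(bd)}\le\exp((e^t-1)\mathbb EW/(bd))$. Hence, if $\mathbb EW\le1$ and $0<u\le1$,
$$\mathbb P(|W-\mathbb EW|>u)\le2\exp(-u^2/(4bd)).\tag{3}$$
- **Method of types [17].** The empirical law $\hat P$ of $L$ independent draws from a law $P$ on $j$ points satisfies $\mathbb P(D(\hat P\|P)>s)\le(L+1)^je^{-Ls}$.

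**Theorem 1, explicit form.** *Fix $\varepsilon\in(0,1)$.*

*(a) Under Assumption 1, with probability tending to one, every $\pi'\in\Theta^+$ admits a $(1+\varepsilon)R$-erasable $V$ with $|(\pi-V-\pi')_+|\le\varepsilon$.*

*(b) Under Assumptions 1–3, let $V$ be deterministic and $(1-\varepsilon)R$-erasable. There is a random set $S\subset[n]\times[m]$, independent of $\Xi$, with $\max_{x,y}\mathbb P((x,y)\in S)\to0$, such that with probability tending to one some $\pi'\in\Theta$ satisfies $|(\pi'-\pi+V)1_{S^c}|\le\varepsilon$.*

The proof uses three lemmas, which are stated and proved after it.

*These statements imply the version in Section 3.* Given $0\le v\le\pi_y$, choose $\tau$ so that $v^*=\pi_y\wedge\tau$ has the same mass as $v$. For $t<\tau$,

$$|(v^*-t)_+|=|v|-|\pi_y\wedge t|\le|(v-t)_+|,$$

and for $t\ge\tau$ the left side is zero. Thus $v$ majorizes $v^*$, so $v^*$ is an average of permutations of $v$. By Lemma 1(i), $v^*$ is erasable whenever $v$ is. Therefore $\mathcal E(r)$ is the largest mass of an $r$-erasable matrix.

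Now use $\mathrm{TV}(\pi',\pi'')=1-|\pi'\wedge\pi''|$. Part (a) gives $\mathrm{TV}(\pi,\pi')\le|V|+\varepsilon$ and $\mathrm{TV}(\pi',\pi'')\le|V\vee V'|+2\varepsilon$.

Part (b) gives $|\pi\wedge\pi'|\le1-|V|+\pi(S)+\varepsilon$, and $\pi(S)=o_P(1)$. For the diameter, apply (b) to $V$ and $V'$ with independent sets $S,S'$. Choose $\pi'$ as a function of $(\Xi,S)$ and $\pi''$ as a function of $(\Xi,S')$. Then

$$|\pi'\wedge\pi''|\le1-|V\vee V'|+\pi'(S')+\pi''(S)+2\varepsilon,$$

and the two random terms are $o_P(1)$ by independence. Since $\varepsilon$ is arbitrary and $\mathcal E,\mathcal D$ are nondecreasing, the claimed bounds follow.

*Proof of (a).* If $R\ge H(F)$, take $V=\pi$, using Lemma 1(i). So suppose $R<H(F)$, which forces $L\to\infty$.

For any vector $z$ we have $\Xi z=\theta(\sum_xz_x)\mathbf1+\sigma\Psi z$. Averaging the $L$ coordinates gives

$$\theta\Big|\sum_xz_x\Big|\le\|\Xi z\|/\sqrt L+\sum_x|z_x|e_x.$$

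Apply this to $z=\pi_y-\pi'_y$, sum over $y$, and use $\sum_x\mu(x)e_x=O_P(L^{-1/2})$. Uniformly over $\Theta^+$ we obtain

$$\sum_y\big||\pi'_y|-\nu(y)\big|=o_P(\sqrt R),\qquad\sum_y\|\Psi(\pi_y-\pi'_y)\|=o_P(\sqrt{\log n}),\qquad\sum_{x,y}\pi'(x,y)e_x=o_P(1).$$

By Markov's inequality there is a deterministic $\rho_n\to0$ with the following property, with probability tending to one. For every $\pi'\in\Theta^+$, outside a set of columns of $\nu$-mass at most $3\rho_n$, the vectors $w=\pi_y/\nu(y)$ and $w'=\pi'_y/\nu(y)$ satisfy

$$\big||w'|-1\big|\le\rho_n,\qquad\|\Psi(w-w')\|\le\rho_n\sqrt{\log n},\qquad\sum_xw'_xe_x\le\rho_n.\tag{4}$$

Apply Lemma 2 with $\varepsilon/2$. Its failure probability is uniformly small, so the columns where it fails have $\nu$-mass $o_P(1)$. Set $V_y=(\pi_y-\pi'_y)_+$ when this vector is $(1+\varepsilon)R$-erasable, and $V_y=0$ otherwise. Then $|(\pi-V-\pi')_+|\le\varepsilon/2+o_P(1)$, uniformly in $\pi'$. □

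*Proof of (b).* If $|V|\le\varepsilon$, take $\pi'=\pi$ and $S=\emptyset$. Otherwise decrease $\gamma$, if necessary, so that $\gamma\le1/\log n$, and replace $V$ by $(1-\gamma)V$. This changes $V$ by $o(1)$ and ensures

$$\pi(x,y)-V(x,y)\ge\gamma^2\mu(x)\nu(y).\tag{5}$$

Let $c$ be the constant of Lemma 3 and put $\eta=c/4$. For each nonzero column of $V$ define

$$s_y=\frac{|V_y|}{|V|},\qquad\mathcal H_y=\{x:V(x,y)\ge n^{-\eta}|V_y|\},\qquad w^y=\frac{V_y1_{\mathcal H_y}}{|V_y|}.$$

Then $s_y=O(\nu(y))$ and $|\mathcal H_y|\le n^\eta$. Also, for every $x$,

$$\sum_{y:\,x\in\mathcal H_y}|V_y|\le n^\eta\mu(x)\le n^{\eta-1+o(1)}.\tag{6}$$

By Lemma 1(i), $J(w^y)\le(1-\varepsilon)R$. So Lemma 3 supplies a target $b_y$, a function $K_y$, and a good event with indicator $\chi_y$. All three are determined by the profiles in $\mathcal H_y$.

**The substitute mass.** Put $\beta=\max\{\max_ys_y,\,1/\log n\}$, which tends to zero. Greedily partition the nonzero columns into blocks of $s$-mass between $\beta$ and $3\beta$. Let each type $x$ pick a block $G_x$, with probability equal to its $s$-mass, independently of everything else. Define

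$$S=\{(x,y):y\in G_x\},\qquad\omega_{xy}=\frac{1\{y\in G_x\}}{\mathbb P(y\in G_x)}\le\log n.$$

Each cell belongs to $S$ with probability at most $3\beta$. We will remove $V'(x,y)=\chi_yV(x,y)$, whose row sums we call $r(x)$. In its place we will put

$$U(x,y)=r(x)\,s_y\chi_y\,\omega_{xy}\,K_y(\xi_x)\,1\{x\notin\mathcal H_y\}.$$

Both matrices are taken to be zero on the zero columns of $V$. Note that $U$ is supported on $S$, and that $\mathbb E|V-V'|\le2n^{-c}$ by Lemma 3.

**Rows.** Condition on $(\xi_x,G_x)$ and consider

$$\sum_{y:\,x\notin\mathcal H_y}s_y\,\omega_{xy}K_y(\xi_x).$$

By Lemma 3(i) its mean is at most $\sum_ys_y\omega_{xy}=1$. By (6), inequality (3) applies with weights $s_y$, with $b=n^{1-c}\log n$ and with $d=n^{\eta-1+o(1)}$. Take $u=n^{-\eta}$. The failure probability is at most $2\exp(-n^{\eta-o(1)})$. So with probability tending to one,

$$\sum_yU(x,y)\le(1+n^{-\eta})\,r(x)\quad\text{for every }x.\tag{7}$$

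**Columns.** Condition on the profiles in $\mathcal H_y$, and suppose $\chi_y=1$. Let $\phi(a)$ be the constant 1 or a coordinate $a_\ell$. Then

$$\frac1{s_y}\sum_xU(x,y)\phi(\xi_x)=\sum_{x\notin\mathcal H_y}\sum_{y'}V(x,y')\,\chi_{y'}\omega_{xy}K_y(\xi_x)\phi(\xi_x).$$

Regard this as a sum over pairs $(x,y')$ with weights $V(x,y')$. Each term has conditional mean in $[0,1]$. By (6), the pairs for which $\{x\}\cup\mathcal H_{y'}$ meets $\mathcal H_y$ have total weight at most $n^{2\eta-1+o(1)}$. For every other pair, Lemma 3(ii) and (iii) show that the conditional mean is

$$\int K_y(a)\,\phi(a)\,\mathbb P(\chi_{y'}=1\mid\xi_x=a)\,F^L(da)=\phi(b_y)+O(n^{-c}).$$

By (6) again, the terms depending on any one variable $(\xi_{x''},G_{x''})$ have total weight at most $n^{\eta-1+o(1)}$. So (3) applies as before, and the sum is $|V|\phi(b_y)+O(n^{-\eta})$.

The part of $V_y/|V_y|$ outside $\mathcal H_y$ has squared norm at most $n^{-\eta}$. By Hoeffding's inequality, each coordinate of $\Xi V_y/|V_y|$ is within $n^{-\eta/3}$ of the same coordinate of $b_y$, except with probability $2\exp(-2n^{\eta/3})$.

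There are only polynomially many events to control. Hence, with probability tending to one,

$$\sum_x(U-V')(x,y)\,\phi(\xi_x)=O(n^{-\eta/3})\,\nu(y)\quad\text{for all }y\text{ and }\phi.\tag{8}$$

**Making the constraints exact.** Put $U'=U/(1+n^{-\eta})$, for which (8) still holds. By (7), the leftover $r'=r-U'\mathbf1$ is nonnegative. Summing (8) over $y$ with $\phi=1$ gives $|r'|=O(n^{-\eta/3})$.

The matrix $\Delta=U'-V'+r'\nu^\top$ has zero row sums. Put $\varphi_x=(1,\psi_x)$ and $d_y=\sum_x\Delta(x,y)\varphi_x$. Then $\sum_yd_y=0$, and every coordinate of $d_y$ is $O(n^{-\eta/3})\nu(y)$.

The Gram matrix $\Sigma=\sum_x\mu(x)\varphi_x\varphi_x^\top$ satisfies $\mathbb E\|\Sigma-\mathrm{Id}\|^2=O(L^2\max\mu)\to0$. So with probability tending to one we may define

$$\Gamma(x,y)=\mu(x)\,\varphi_x^\top\Sigma^{-1}d_y=O(Ln^{-\eta/3})\,\mu(x)\nu(y).$$

This matrix has zero row sums, and $\sum_x\Gamma(x,y)\varphi_x=d_y$. Therefore $\pi'=\pi+\Delta-\Gamma$ has row sums $\mu$ and satisfies $\Xi\pi'=\Xi\pi$ exactly. It is nonnegative by (5), because $Ln^{-\eta/3}=o(\gamma^2)$.

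Thus $\pi'\in\Theta$. Off $S$, it differs from $\pi-V$ by at most $|V-V'|+|r'|+|\Gamma|=o_P(1)$. □

**Lemma 1.**

*(i) $J$ is symmetric and convex, and setting coordinates of $w$ to zero does not increase it. Also $J(w)\le H(F)=J(1,0,0,\dots)$.*

*(ii) Let $Q_j$ be random probability vectors with $\mathbb EQ_j\to F$. Suppose the Wasserstein-1 distance between the laws of $\operatorname{mean}(Q_j)$ and $B_{w_j}$ tends to zero. Then $J(w_j)\le\mathbb ED(Q_j\|F)+o(1)$. In particular, $J$ is uniformly continuous for $\|\cdot\|$.*

*(iii) We have $2\sigma^2\|w\|^2\le J(w)\le\mathbb ED(Q_w^0\|F)\le|\mathcal A|\,\|w\|^2$, and $J(w)\sim\|w\|^2/2$ as $\|w\|\to0$.*

*Proof.* (i) Symmetry is clear. A mixture of kernels is a kernel for the mixture of the weights. Averaging a kernel over some of the $Z_i$ gives a kernel with those weights set to zero. Convexity of $D$ gives both claims.

The bound $I(A;B)\le H(F)$ is immediate. If $B=Z_1$, then $A$ and $\mathbb E[A\mid B]$ have equal variance. This forces $A=B$.

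(ii) It suffices to prove the claim along a further subsequence of any subsequence. Sort each $w_j$ in decreasing order, so that its $i$th entry is at most $1/i$. We may then assume that $\|w_j-w\|\to0$ and that $Q_j$ converges in law.

The limit has expectation $F$, and its mean has the law of $B_w$. Condition it on its mean and view the result as a function of $B_w$. This gives a kernel $Q$ for $w$ with $\mathbb ED(Q\|F)\le\lim\mathbb ED(Q_j\|F)$.

Put $W=Q-Q^0_w$. This bounded random vector has $\mathbb EW=0$, total mass zero and first moment zero. Fix $t\in(0,1)$. Since $Q^0_{w_j}\to Q^0_w$ in probability, the event $E_j=\{Q^0_{w_j}\ge tQ^0_w\}$ has probability tending to one.

We have $\mathbb E[1_{E_j}W]\to0$ and $\mathbb E[1_{E_j}WW^\top]\to\mathbb EWW^\top$. The last matrix is invertible on its range, which contains $W$ almost surely. So there are vectors $\lambda_j\to0$ with $\mathbb E[1_{E_j}(1+\langle\lambda_j,W\rangle)W]=0$. For large $j$, the vector

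$$Q^0_{w_j}+t^2\,1_{E_j}(1+\langle\lambda_j,W\rangle)\,W$$

is nonnegative, because $W\ge-Q^0_w$. It is therefore a kernel for $w_j$. It converges in probability to $Q_w^0+t^2W$. Since $D(\cdot\|F)$ is bounded and continuous, letting $t\to1$ proves the inequality.

For continuity, suppose $\|w_j-w_j'\|\to0$ and take $Q_j$ to be nearly optimal kernels for $w_j'$.

(iii) We have $D(Q\|F)\ge\Lambda^*(\operatorname{mean}Q)$. On the convex hull of $\mathcal A$,

$$\Lambda^*(b)\ge2(b-\theta)^2,\qquad\Lambda^*(b)=\frac{(b-\theta)^2}{2\sigma^2}+O(|b-\theta|^3).$$

Since $\mathbb E|B_w-\theta|^3=O(\|w\|^3)$, this gives both lower bounds. Bounding relative entropy by $\chi^2$ gives $\mathbb ED(Q^0_w\|F)\le(|\mathcal A|-1)\|w\|^2$.

For the sharp upper bound, let

$$T(a)=F(a)\big(1+(B_w-\theta)(a-\theta)/\sigma^2\big).$$

This meets every requirement of a kernel except possibly nonnegativity. By Hoeffding's inequality, the event $E=\{T\ge F/2\}$ fails with probability exponentially small in $\|w\|^{-2}$. Use $Q^0_w$ off $E$, and use $T+\mathbb E[(T-Q^0_w)1_{E^c}]/\mathbb P(E)$ on $E$. For small $\|w\|$ this is a kernel. Taylor expansion shows that its expected divergence from $F$ is $\|w\|^2/2+O(\|w\|^3)$. □

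**Lemma 2.** *Suppose $R<H(F)$ and $\rho_n\to0$, and fix $\varepsilon>0$. Uniformly over deterministic probability vectors $w$, the following has probability tending to one. For every $w'\ge0$ satisfying (4), the vector $v=(w-w')_+$ has $|v|\le\varepsilon$ or is $(1+\varepsilon)R$-erasable.*

*Proof.* Take any sequence of vectors $w$, and pass to a subsequence with $R\to R_0\ge0$. Let $M\to\infty$ slowly and put $\mathcal H=\{x:w_x\ge R/M\}$, so that $|\mathcal H|\le M/R$. All estimates below are uniform over $w'$ with $|v|>\varepsilon$, on events of probability tending to one.

Apply (2) to the box $\{\zeta:0\le\zeta\le w1_{\mathcal H^c}\}$. The right side of (2) is $O(1)$, and every member of the box has norm at most $\sqrt{R/M}$. So $\|\Psi\zeta\|=o(\sqrt{\log n})$ throughout the box.

Put $z=(w-w')1_{\mathcal H}$ and $u=(w'-w)_+1_{\mathcal H^c}$. Then $w-w'=z+v1_{\mathcal H^c}-u$, and (4) gives

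$$\|\Psi z-\Psi u\|=o(\sqrt{\log n}),\qquad|u|\le|v|+o(1),\qquad\|v-z_+\|=o(\sqrt R).\tag{9}$$

**Case $R_0>0$.** Choose $M$ so that $|\mathcal A|^{|\mathcal H|}\le L^{1/4}$. Let $\hat P$ be the empirical law of the rows $Z^\ell=(\xi_{\ell x})_{x\in\mathcal H}$. Then $|\hat P-F^{\mathcal H}|=o(1)$.

For $x\notin\mathcal H$, let $\hat P_x$ be the empirical law of the pairs $(Z^\ell,\xi_{\ell x})$. The method of types and a union bound give

$$D(\hat P_x\|F^{\mathcal H}\otimes F)\le R+o(1)\quad\text{for every }x\notin\mathcal H.$$

Now hold $\Xi$ fixed, draw $Z\sim\hat P$, and let $Q_x=\hat P_x(\cdot\mid Z)$. With $t=\max\{|u|,|v|\}$, define

$$Q=F+t^{-1}\sum_xu_x(Q_x-F).$$

This is a probability vector. The chain rule and convexity give $\mathbb ED(Q\|F)\le R+o(1)$. By (4), $|\mathbb EQ-F|\le t^{-1}\sum_xu_xe_x=o(1)$.

The quantity $\operatorname{mean}(Q)-\theta$ is the average of $\sigma(\Psi u)_\ell/t$ over the rows with $Z^\ell=Z$. Since $(\Psi z)_\ell$ is a function of $Z^\ell$, (9) gives

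$$\operatorname{mean}(Q)=\theta+t^{-1}\sum_{x\in\mathcal H}z_x(Z_x-\theta)+o(1)\quad\text{in }L^2(\hat P).$$

Replace $Q$ by its conditional expectation given the coordinates $Z_x$ with $z_x>0$. This preserves $\mathbb EQ$ and does not increase the divergence. The terms with $z_x<0$ now contribute $o(1)$ in $L^1$, because $|z|/t$ is bounded and $\hat P$ is within $o(1)$ of the product law.

By (9), the law of the new mean is within $o(1)$ of the law of $B_{v/|v|}$. Lemma 1(ii) yields $J(v/|v|)\le R+o(1)$.

**Case $R_0=0$.** Choose $M\le\min\{1/R,(\log n)^{1/3}\}$ and put $j=\lceil1/(MR)\rceil$. Then $L/M\le j\log n\le2L/M$ and $|\mathcal H|\le L/M^2$. We need three estimates.

- Apply (2) and Markov's inequality to the $\ell_1$ ball of radius 3. With (4), this gives $\|u\|\le\|w-w'\|\le2M^{1/8}\sqrt R$.
- Apply (2) to the unit vectors supported on $\mathcal H$ and at most $j$ further coordinates. The right side is $O(\sqrt{L/M})$. So $\|\Psi\zeta\|^2=L(1+O(M^{-3/8}))$ for all such $\zeta$. By polarization, for every $T\subset\mathcal H^c$ with $|T|\le j$,
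$$|\langle\Psi z,\Psi(u1_T)\rangle|=O(LM^{-3/8})\,\|z\|\,\|u\|=o(L\sqrt R)\,\|z\|.$$
- Fix a unit vector $\zeta$ supported on $\mathcal H$ and a set $T\subset\mathcal H^c$ of size $j$. Then $\langle\Psi\zeta,\Psi1_T\rangle/\sqrt j$ is a sum of $L$ independent centered variables with variance one and bounded subexponential norm. By Bernstein's inequality it exceeds $\sqrt{2Ls}+Cs$ with probability at most $e^{-s}$. Take
$$s=j\log n+|\mathcal H|\log(3M)+M=(1+o(1))\,j\log n=o(L).$$
A union bound over $T$ and a $1/M$-net of vectors $\zeta$ gives, for all $T$ and all $\zeta$,
$$\frac1j\sum_{x\in T}\langle\Psi\zeta,\psi_x\rangle\le\Lambda,\qquad\text{where }\Lambda=(1+o(1))L\sqrt{2R}.$$

By the third estimate, fewer than $j$ types outside $\mathcal H$ have $\langle\Psi z,\psi_x\rangle>\Lambda\|z\|$. The second estimate controls their contribution. Taking the inner product of $\Psi z-\Psi u$ with $\Psi z$ and using (9), we get

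$$(1-o(1))L\|z\|^2\le\Lambda\,\|z\|\,|u|+o(L\sqrt R)\,\|z\|.$$

Hence $\|v\|\le\sqrt{2R}\,|v|+o(\sqrt R)$. Lemma 1(iii) gives $J(v/|v|)\le(1+o(1))R$. □

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. There is $c>0$, depending only on $F$ and $\varepsilon$, such that for large $n$ some set $\mathcal T\subset\mathcal A^L$ with $F^L(\mathcal T)\ge1-n^{-c}$ has the following property.*

*Let $w\ge0$ have $|w|\le1$, support $\mathcal H$ of size at most $n^c$, and $J(w)\le(1-\varepsilon)R$. Put $b=\theta\mathbf1+\sum_xw_x(\xi_x-\theta\mathbf1)$. Then there are a good event and a function $K:\mathcal A^L\to[0,n^{1-c}]$, both determined by $(\xi_x)_{x\in\mathcal H}$, such that $K$ vanishes off $\mathcal T$, $\int K\,dF^L\le1$, and:*

*(i) $\mathbb EK(a)\le1$ for every $a$.*

*(ii) On the good event, each coordinate of $\int K(a)\,(1,a)\,F^L(da)$ is within $n^{-c}$ of the same coordinate of $(1,b)$.*

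*(iii) $\mathbb P(\text{good}\mid\xi_x=a)\ge1-n^{-c}$ for every $x\in[n]$ and $a\in\mathcal T$.*

*Proof.* We will build a probability density $K^\circ$ with respect to $F^L$, with barycenter $b$ and $\mathbb EK^\circ(a)=1$. We then set

$$K(a)=K^\circ(a)\,1\{a\in\mathcal T,\ K^\circ(a)\le n^{1-\varepsilon/8}\}.$$

This gives (i). For (ii) it suffices that the truncation removes mass at most $n^{-c}$ on the good event. Below, $c_1>0$ denotes constants depending only on $F$ and $\varepsilon$. At the end we take $c\le\min\{\varepsilon/8,c_1/2\}$.

**Case $R\ge(1+\varepsilon/2)H(F)$.** Here $LH(F)\le(1-\varepsilon/4)\log n$. Let $\mathcal T=\{a:F^L(a)\ge n^{-1+\varepsilon/8}\}$. Hoeffding's inequality gives $F^L(\mathcal T^c)\le n^{-c_1}$. Take

$$K^\circ(a)=1-|w|+\sum_xw_x\,1\{a=\xi_x\}/F^L(a).$$

The good event is that every profile indexed by $\mathcal H$ lies in $\mathcal T$. On $\mathcal T$ we have $K^\circ\le n^{1-\varepsilon/8}$. So on the good event the truncation removes at most $F^L(\mathcal T^c)$. A union bound gives (iii).

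**Case $R<(1+\varepsilon/2)H(F)$.** Here $L\ge c_1\log n$ and $J(w)\le(1-\varepsilon/2)H(F)$. By Lemma 1(i) and (ii), $\max_xw_x\le1-c_1$.

Mix an optimal kernel for $w$ with a small fixed proportion of $Q^0_w$. By Lemma 1(iii), the proportion can be chosen, independently of $w$, so that the resulting kernel $Q$ satisfies

$$\mathbb ED(Q\|F)\le(1-\varepsilon/2)R.$$

For each $x$, consider the stochastic matrix $P_x(a,\cdot)=\mathbb E[Q\mid Z_x=a]$ on $\mathcal A$. It preserves $F$. Since $\mathbb E[Q_w^0\mid Z_x]\ge(1-w_x)F$, each of its rows dominates $\kappa F$ for a constant $\kappa\in(0,1)$. Therefore

$$|GP_x-F|\le(1-\kappa)|G-F|\quad\text{for every law }G\text{ on }\mathcal A.\tag{10}$$

Let $Q_\ell$ be $Q$ evaluated at row $\ell$ of $\Xi$, and put

$$K^\circ(a)=\prod_\ell\frac{Q_\ell(a_\ell)}{F(a_\ell)}.$$

For a small constant $\rho>0$, let $\mathcal T=\{a:|\hat F_a-F|\le(1+\kappa)\rho\}$. Hoeffding's inequality gives $F^L(\mathcal T^c)\le n^{-c_1}$. The good event is

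$$\sum_\ell D(Q_\ell\|F)\le(1-\varepsilon/4)\log n\qquad\text{and}\qquad\Big|\frac1L\sum_\ell Q_\ell-F\Big|\le\rho.$$

To prove (iii), condition on $\xi_x=a\in\mathcal T$. The $Q_\ell$ remain independent. The first sum has bounded nonnegative terms, and its conditional mean is at most

$$\max_{a'\in\mathcal A}\frac{\hat F_a(a')}{F(a')}\,(1-\varepsilon/2)\log n\le(1-\varepsilon/3)\log n$$

if $\rho$ is small. The average of the $Q_\ell$ has conditional mean $\hat F_aP_x$. By (10) this is within $(1-\kappa^2)\rho$ of $F$. Chernoff's and Hoeffding's inequalities now give (iii).

To prove (ii), assume the good event and draw $A\sim\bigotimes_\ell Q_\ell$, which has density $K^\circ$. Hoeffding's inequality gives $\mathbb P(A\notin\mathcal T)\le n^{-c_1}$.

Put $M_0=1/\min F$. For $t>0$ and $0\le u\le M_0$, comparing second derivatives shows that

$$u^{1+t}-1-(1+t)(u-1)\le t(1+t)M_0^t\,(u\log u-u+1).$$

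Apply this with $u=Q_\ell(a)/F(a)$, average over $a\sim F$, and multiply over $\ell$. For a small fixed $t$ we obtain

$$\mathbb E_AK^\circ(A)^t\le\exp\Big(t(1+t)M_0^t\sum_\ell D(Q_\ell\|F)\Big)\le n^{t(1-\varepsilon/5)}.$$

By Markov's inequality, $\mathbb P(K^\circ(A)>n^{1-\varepsilon/8})\le n^{-c_1}$. This proves (ii). □

## B Proof of Theorem 2

We will use one information inequality. Let $O$ be an observation that depends on $Z_1,\dots,Z_k$ only through their average $B$. By exchangeability, the chain-rule terms

$$I(Z_i;O\mid Z_1,\dots,Z_{i-1})=H(F)-H(Z_i\mid O,Z_1,\dots,Z_{i-1})$$

are nondecreasing in $i$. They sum to $I(B;O)$. Summing the last $j$ of them and relabelling gives

$$I(Z_1,\dots,Z_j;\ O,Z_{j+1},\dots,Z_k)\ge\frac jk\,I(B;O).\tag{11}$$

For $O=B$ and $k\ge2$, the last term is $H(F)$ and the first is strictly smaller. Since $\mathbb E[Z_1\mid B]=B$, this gives $H(B)/k>I(Z_1;B)\ge J_k$, as claimed in Section 5.

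*Impossibility when $R_0>J_k$.* By Theorem 1, with probability tending to one some $\pi'\in\Theta$ has $\mathrm{TV}(\pi,\pi')\ge1/2$. The counts have the same law under $\pi$ and $\pi'$. An honest set therefore contains both with probability at least $1-2\alpha>0$.

*Impossibility when $R_0>C_k(\lambda)$.* Suppose an honest set had vanishing diameter. Choose any table in it and take the largest entry of each row. For any $c>0$, this estimate $\hat f$ agrees with $f$ on at least $(1-c)n$ types with probability at least $1-\alpha-o(1)$. We show that no estimate can do this.

Given $\Xi$, the counts under (1) can be simulated from counts with $\gamma=0$, by thinning and adding independent noise. So we may take $\gamma=0$.

Let $P_0$ make all counts independent copies of $N$, independent of $(f,\Xi)$. Under the true law, the log-likelihood ratio against $P_0$ is a sum of $mL$ independent, identically distributed terms with mean $kC_k(\lambda)$. For some $c>0$, it is therefore at most $(1-2c)n\log n$ with probability tending to one.

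There are $n!/(k!)^m$ possible maps. Under $P_0$, the estimate $\hat f$ thus succeeds with probability at most

$$2^nm^{cn}(k!)^m/n!=\exp\big(-(1-c-o(1))\,n\log n\big).$$

Changing measure shows that its true success probability tends to zero.

*Construction when $R_0<\min\{J_k,C_k(\lambda)\}$.* Split the counts by Poisson thinning into independent parts with parameters $\lambda_1+\lambda_2=\lambda$. Choose $\lambda_2>0$ small enough that $R_0<C_k(\lambda_1)$. Truncate the first part at a constant level. For a large enough level, the truncated count $O$ satisfies $I(B;O)>kR_0$.

**A preliminary estimate.** For each $y$, look for a $k$-tuple of distinct types whose profiles, together with the truncated counts of column $y$, have empirical law within $\rho$ of the law of $(Z_1,\dots,Z_k,O)$.

The counts can be coupled with those for $\gamma=0$ so that only $o_P(L)$ entries of the column differ. Thus the true tuple passes with probability tending to one.

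Consider a tuple with $j\ge1$ types outside $f^{-1}(y)$. Their profiles are independent of the other profiles in the tuple and of the $\gamma=0$ counts. By the method of types and (11), such a tuple passes on those counts, even with tolerance $2\rho$, with probability at most $n^{-j-c}$. Here $\rho$ and $c>0$ are small constants. There are $O(n^j)$ such tuples, so with probability tending to one none passes on the actual counts.

Let $\hat\pi_y$ put mass $1/n$ on each member of a passing tuple, and let it be zero if there is none. All but an $o_P(1)$ fraction of the columns are decoded correctly.

**An honest set around it.** Put $\hat\beta=\lambda_2m\,\Xi\hat\pi$, whose entries always lie in $[0,\lambda]$. With $N'$ denoting the second part of the counts, define

$$\mathcal L(\pi')=\|\lambda_2m\,\Xi\pi'-\hat\beta\|^2,\qquad\hat{\mathcal L}=\sum_{\ell,y}\big[(N'_{\ell y}-\hat\beta_{\ell y})^2-N'_{\ell y}\big].$$

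Our confidence set consists of the tables $\pi'$ with row sums $\mu$ and

$$\mathcal L(\pi')\le\max\{2\hat{\mathcal L},\,(mL)^{2/3}\}.$$

To check honesty, fix any $\Xi$ and any true table $\pi'$. Write $\beta=\lambda_2m\,\Xi\pi'$ and condition on the first part of the counts. Then $\hat{\mathcal L}$ has mean $\mathcal L(\pi')$ and variance

$$\sum_{\ell,y}\big[4\beta_{\ell y}(\beta_{\ell y}-\hat\beta_{\ell y})^2+2\beta_{\ell y}^2\big]\le C\big(mL+\mathcal L(\pi')^{3/2}\big).$$

The inequality uses $\beta_{\ell y}\le\lambda+|\beta_{\ell y}-\hat\beta_{\ell y}|$. By Chebyshev's inequality, the set misses $\pi'$ with probability $O((mL)^{-1/3})$, uniformly. It is therefore honest for large $n$. For the finitely many remaining $n$ we report all tables.

**Its diameter.** Under (1), the preliminary estimate gives $\mathcal L(\pi)=o_P(mL)$, and hence $\hat{\mathcal L}=o_P(mL)$. So, uniformly over members $\pi'$ of the set,

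$$\sum_y\|\Xi(\pi'_y-\pi_y)\|\le\sqrt m\,\|\Xi(\pi'-\pi)\|=o_P(\sqrt L)=o_P(\sqrt{\log n}).$$

With probability tending to one, the set therefore lies in $\Theta^+$ for a suitable $\delta_n$. Since $R_0<J_k$, Example 1 gives $\mathcal E((1+\varepsilon)R)\to0$ for all small $\varepsilon$. By Theorem 1, the diameter tends to zero in probability. □
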